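# THE EXACT NUMBER OF POLICIES NEEDED FOR OPTIMAL CONTEXTUAL SEMI-BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual bandit algorithms with optimal regret keep producing new policies for as long as they run. We determine when this can stop, and how many policies are needed if old ones may be replayed freely. The answer is the chain length $h$ of the benchmark class, which for two actions is its eluder dimension plus one. For $N$ benchmark policies and $d$ actions, our algorithm CDR deploys $(1+\eta)h$ policies in expectation over an infinite run and has regret $O(\eta^{-1}\sqrt{dT\log(2NT/\eta)})$ at every horizon. No realizability or gap condition is needed. Any expected budget below $h$ forces regret $\Omega(T^{2/3})$. For every infinite class, beating $T^{2/3}$ requires infinitely many policies. If the horizon is known, near-$\sqrt T$ regret takes $\Theta(\min\{h,\log\log T\})$ policies. These results extend to semi-bandits on capacity-one partition matroids, rankings, and layered paths. The lower bounds hold for every matroid.

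## 1 Introduction

In a stochastic *contextual semi-bandit*, a policy maps each context to a feasible set of arms, and the learner observes the rewards of the chosen arms. Actions of size one give the ordinary contextual bandit. Producing a new policy may require an oracle call, a feasibility check, or an external review, whereas running an old one is cheap. Without contexts, Anonymous (2026) showed that this expense can end: on a hidden matroid, ECR-KL attains the optimal regret coefficient with finitely many expected certificate builds. With contexts, the guarantees we know for large policy classes grow with the horizon. They use $O(\log T)$ policies, or $O(\log\log T)$ when $T$ is known (Agarwal et al., 2014; Simchi-Levi & Xu, 2022). We ask which classes can be learned at the optimal rate from a finite stock of policies, and how large the stock must be.

The usual tools do not answer this question. Deploying every benchmark policy gives a finite stock, but one that can be exponentially larger than necessary. Batching and switching lower bounds charge for returning to an old policy, so they say nothing when replay is free.

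The relevant structure is the set of context–arm pairs used by the policies still in contention. Each time this set shrinks, the learner can be forced to build a policy that explores the remaining pairs without paying for the discarded ones. CDR keeps one canonical policy for each such set. That policy may be too costly at a given accuracy. If this happens at many accuracies, however, the learner can construct a policy that beats the entire benchmark class.

**Contributions.**

- **Finite-build learning.** CDR attains the optimal regret rate at all horizons with $(1+\eta)h$ expected policies (Theorem 1). The count does not depend on the horizon, the gaps, or the context distribution.
- **Structural lower bound.** For every class, an expected budget below $h$ forces regret $\Omega(T^{2/3})$ (Theorem 2). The threshold is therefore exactly $h$, and a finite stock permits $\widetilde O(\sqrt T)$ regret if and only if the class is finite. The exponent $2/3$ is attained with $O(\log N)$ policies (Proposition 1).
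- **Known horizons.** Near-$\sqrt T$ regret requires $\Theta(\min\{h,\log\log T\})$ policies (Theorem 3). The familiar $\log\log T$ cost survives free replay until it reaches the chain length.

## 2 Model and regret benchmark

**Notation.** Unmarked logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

**Stochastic interaction.** Let $\mathcal X$ be a countable set of contexts and $\mathcal B\subseteq\binom{[d]}r$ a family of actions. Put $\kappa=d/r$. An instance $P$ is an arbitrary law of a pair $(x,X)\in\mathcal X\times[0,1]^d$.

A *rule* $p$ assigns to each context a distribution on $\mathcal B$. Write $p(x,a)$ for the probability that arm $a$ is chosen in context $x$. From now on, *policy* means a deterministic rule.

In round $t$, the learner selects a rule $p_t$ using past observations and private randomness. Then $(x_t,X_t)\sim P$ is drawn independently, and $A_t$ is drawn from $p_t(x_t)$. The learner sees $x_t$, $A_t$, and $(X_{t,a})_{a\in A_t}$. Its payoff is $Y_t=r^{-1}\sum_{a\in A_t}X_{t,a}$. The rule is selected before its context arrives.

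**Regret benchmark.** The learner knows a nonempty policy class $\Pi$ of size $N\le\infty$. Define

$$J(p)=\frac1r\,\mathbb E\sum_a p(x,a)X_a,\qquad J^\star=\sup_{\pi\in\Pi}J(\pi),\qquad \Delta(p)=J^\star-J(p),$$

$$R_P(T)=\mathbb E_P\sum_{t\le T}\Delta(p_t),\qquad \bar R(T)=\sup_P R_P(T).$$

A rule outside $\Pi$ can have a negative gap. All our upper bounds also hold for the sum of the positive parts of the gaps.

The target rate is $\sqrt{\kappa T\log N}$, or $\sqrt{drT\log N}$ for unnormalized rewards (Krishnamurthy et al., 2016). For $r=1$, this is minimax over classes of size $N$ up to logarithmic factors (Agarwal et al., 2012). We use "optimal rate" in this sense.

**Builds.** A *build* is the first use of a rule. Set

$$Q_T=|\{p_1,\dots,p_T\}|,\qquad Q_\infty=\sup_TQ_T.$$

Replaying and randomizing among built rules is free. If a learner obtains its rules from an oracle that returns one per call, it makes at least $Q_T$ calls, however powerful the oracle is.

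**Class structure.** A policy $\pi$ *uses* the pair $(x,a)$ if $a\in\pi(x)$. The *support* $U(V)$ of $V\subseteq\Pi$ is the set of pairs used by its members.

**Definition 1 (Chain length).** A *chain* is a sequence $(\pi_i,z_i)_i$, with $\pi_i\in\Pi$, such that $\pi_i$ uses the pair $z_i$ and no $\pi_j$ with $j>i$ does. The chain length $h$ is the supremum of the lengths of chains.

For $d=2$ and $r=1$, take the last policy of a chain as a reference. This shows that $h-1$ is the combinatorial eluder dimension of Li et al. (2022). For example, the $2^n$ parities on $n$ bits have $h=n+1$, while $N$ thresholds have $h=N$. In general, $1+\log_{r+1}N\le h\le N$ (Lemma A.1).

**Action constraints.** Identify actions with their indicator vectors, and let $\mathcal P=\operatorname{conv}\mathcal B$. We say that $\mathcal B$ has *standard form* if

$$\mathcal P=\operatorname{aff}(\mathcal B)\cap\mathbb R_+^d.\tag{1}$$

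This holds for single arms, capacity-one partition matroids, bipartite perfect matchings, and source–sink paths in a layered graph. Only Theorem 1, its corollary, and Theorem 3(i) assume it. For each point of $\mathcal P$ we fix a distribution on $\mathcal B$ with those marginals, so that we can specify rules by their marginals.

Table 1: Builds and regret for $r=1$.

| Method | Builds | Regret |
|---|---|---|
| Agarwal et al. (2014) | $O(\log T)$ | $\widetilde O(\sqrt{dT\log N})$ |
| Simchi-Levi & Xu (2022); realizable, $T$ known | $O(\log\log T)$ | $\widetilde O(\sqrt{dT\log N})$ |
| CDR | $(1+\eta)h$ expected, in total | $\widetilde O(\eta^{-1}\sqrt{dT\log N})$ |
| Any learner | fewer than $h$ expected, in total | $\Omega(T^{2/3})$ |

## 3 The CDR algorithm

Assume that $\Pi$ is finite. CDR eliminates policies at accuracies $\epsilon_j=2^{-j}$ and builds three kinds of rules. A *center* depends only on the surviving support and can serve at many accuracies. A *design* replaces a center that is too costly at one accuracy. A *reflection* ends exploration once $k$ accuracies have had costly centers. Here $k\in[h]$ is a parameter, and we put $\lambda=2h/k$.

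### 3.1 Rule construction

The cost of evaluating $\pi$ from plays of $p$ is measured by

$$v_p(\pi,x)=\frac1r\sum_{a\in\pi(x)}\frac1{p(x,a)},\qquad v_p(\pi)=\mathbb E\,v_p(\pi,x).$$

For nonempty $V$, let $U_x=\{a:(x,a)\in U(V)\}$. At context $x$, the center $u(V)$ is the maximizer of $\sum_{a\in U_x}\log y_a$ over the points $y\in\mathcal P$ that vanish outside $U_x$.

**Lemma 1 (Centers and designs).** *Let $V\subseteq\Pi$ be nonempty.*

(i) *For all $\pi\in V$ and all $x$, $v_{u(V)}(\pi,x)\le\kappa$.*

(ii) *Let $0<\epsilon\le1/2$ and $\ell\ge\log(4N)$. From $\lceil6\ell/\epsilon\rceil$ fresh contexts one can construct a design $p=(1-\epsilon)g+\epsilon u(V)$, with $g$ a mixture of members of $V$. With probability at least $1-Ne^{-\ell}$, it satisfies $v_p(\pi)\le9\kappa$ for all $\pi\in V$.*

A center need not be a mixture of members of $V$, so its gap can greatly exceed theirs. The next lemma turns repeated occurrences of this problem into an advantage.

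**Lemma 2 (Reflection).** *Assume (1). Let $\Pi\supseteq V_0\supseteq\dots\supseteq V_n$ with $|V_n|\ge2$, and let $\mathcal J\subseteq\{0,\dots,n\}$ have $k$ elements. These data determine a rule $p^+$ that satisfies $\Delta(p^+)<0$ on every instance where*

$$\Delta(\pi)\le\epsilon_i\quad(i\le n,\ \pi\in V_i),\qquad \Delta(u(V_j))>\lambda\epsilon_j\quad(j\in\mathcal J).$$

Appendix A proves both lemmas.

### 3.2 Learning and local tests

Fix a confidence parameter $\ell\ge\log(4N)$. Level $j$ begins with a surviving set $V_j$ and an estimate $M_j$ of $J^\star$.

A *test* with threshold $\theta$ plays $u(V_j)$ for at most $m_j=\lceil\ell\epsilon_j^{-2}\rceil$ rounds. It stops with verdict *high* as soon as the running sum of $M_j-Y_t$ exceeds $\theta\epsilon_jm_j$. Otherwise its verdict is *low*. A level with verdict high is *marked*.

A *batch* with rule $p$ and accuracy $\epsilon$ plays $p$ for $n(\epsilon)=\lceil40000\,\kappa\ell\epsilon^{-2}\rceil$ rounds. For each surviving $\pi$, it computes the sample mean $\widehat v(\pi)$ of $v_p(\pi,x_t)$ and the sample mean $\widehat J(\pi)$ of

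$$\frac1r\sum_{a\in\pi(x_t)\cap A_t}\frac{X_{t,a}}{p(x_t,a)}.\tag{2}$$

After the batch at level $j$, define

$$M_{j+1}=\max_{\pi\in V_j}\widehat J(\pi),\qquad \widehat V(c)=\{\pi\in V_j:M_{j+1}-\widehat J(\pi)\le c\,\epsilon_j/24\}.$$

### 3.3 Reuse

An early error must eventually be detected, since otherwise expected regret is linear. Repeating the elimination with new samples would, however, produce new supports and new builds. CDR therefore keeps a *record* of its verdicts, designs, and surviving sets. Later passes check the record against wider thresholds and reuse it. The estimates $M_j$ are recomputed in each pass.

**Algorithm 1** CDR: one pass

Set $V_0=\Pi$ and $M_0=1$. For $j=0,1,2,\dots$:

1. If $|V_j|=1$, play its member for the rest of the pass.
2. Test $u(V_j)$.
   - If level $j$ has no recorded verdict, use $\theta=\lambda+6$ and record the result.
   - If the recorded verdict is high, use $\theta=\lambda+2$. If it is low, use $\theta=\lambda+10$. **Reject** if the new verdict differs.
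3. If $j$ is the $k$th marked level, play the reflection of Lemma 2 for the rest of the pass. Use $V_0,\dots,V_j$ and the marked levels as its data.
4. If $j$ is unmarked, set $q_j=u(V_j)$. Otherwise let $q_j$ be the recorded design. If there is none, collect contexts by playing $q_{j-1}$, then construct and record a design for $(V_j,\epsilon_j)$.
5. Run a batch with rule $q_j$ and accuracy $\epsilon_j$. **Reject** if $\widehat v(\pi)>15\kappa$ for some $\pi\in V_j$.
6. If $V_{j+1}$ is not recorded, record $V_{j+1}=\widehat V(6)$. Otherwise **reject** unless $\widehat V(2)\subseteq V_{j+1}\subseteq\widehat V(10)$.

Level zero is never marked, because its running sum is at most $m_0$. Thus Step 4 is well defined.

CDR runs in phases $s=1,2,\dots$ of length $2^s$, with $\ell=\ell_s=\log(4N4^s/\delta)$. Each phase starts a new pass and interrupts it when the phase ends. A rejection erases the whole record and starts another pass within the same phase.

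## 4 Finite builds and optimal regret

**Theorem 1 (CDR).** *Let $\Pi$ be finite and let $\mathcal B$ have standard form. For $k\in[h]$ and $\delta\in(0,1/2]$, CDR has the following properties on every instance.* (i) *With probability at least $1-\delta$, $Q_\infty\le h+k-1$.* (ii) *Its expected build count satisfies*

$$\mathbb EQ_\infty\le(1+\delta)(h+k-1).$$

(iii) *For every $T\ge1$,*

$$R_P(T)\le C\,\frac hk\sqrt{\kappa T\log(2NT/\delta)}.$$

For $\eta\in(0,1]$, take $k=\lceil\eta h/3\rceil$ and $\delta=\eta/3$. This gives $\mathbb EQ_\infty\le(1+\eta)h$ and $h/k\le3/\eta$, so the chain length disappears from the regret bound.

Call each test, design construction, or batch an *experiment*. Appendix B specifies a failure event for each experiment, with conditional probability at most $4Ne^{-\ell}$. The *lifetime* of a record runs from its empty state until its erasure, if any.

**Lemma 3 (Passes and records).** (i) *At most $h+k-1$ rules are played during one lifetime.* (ii) *A pass of at most $\tau$ rounds in which no experiment fails has regret at most $C\lambda\sqrt{\kappa\ell\tau}$, whatever record it inherits.* (iii) *A record is erased only if some experiment fails during its lifetime.*

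*Proof sketch of Theorem 1.* **Build count.** Nested supports take at most $h$ values, and a record contains at most $k-1$ designs. A reflection is used only while the support can still shrink, so it takes the place of one center. The expected number of failed experiments is at most $\delta$, and each erasure is charged to one of them.

**Reflection.** Cover the supports greedily, beginning with the smallest surviving set. The chosen policies form a chain, so there are at most $h$ of them. A policy chosen at level $i$ contributes at most $\epsilon_i$ to the total gap of the cover at each level $j\le i$. Relative to $\epsilon_j$, these contributions form a geometric series. Some marked level therefore has a cover $S$ whose *total* gap is below the gap of its center $u$. The rule $(\sum_{\pi\in S}\pi-u)/(|S|-1)$ is feasible and has a negative gap.

**Regret.** Level $j$ lasts $O(\kappa\ell\epsilon_j^{-2})$ rounds and costs $O(\lambda\kappa\ell/\epsilon_j)$. Summing over levels and phases gives the bound. Appendix B has the full proof. □

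## 5 Structural lower bound and known horizons

**Theorem 2 (Each link needs a build).** *Let $\mathcal B\subseteq\binom{[d]}r$ and $\Pi$ be arbitrary. Suppose a learner satisfies*

$$\liminf_{T\to\infty}\bar R(T)/T^{2/3}=0.$$

*If $\Pi$ is finite, then for every $\gamma>0$ some instance has $\mathbb P(Q_\infty\ge h)\ge1-\gamma$. If $\Pi$ is infinite, some instance has $Q_\infty=\infty$ almost surely.*

Consider two contexts in which the learner explores an alternative arm. Suppose the alternative is slightly worse in the first context and exactly tied in the second. The tie is never resolved, so exploration in the second context must continue. A rule that explores in both contexts pays a fixed amount for every such observation. This gives the $T^{2/3}$ tradeoff of explore-then-commit, and escaping it requires a new rule.

*Proof sketch of Theorem 2.* Lower the means at the pairs $z_1,\dots,z_{i-1}$ of a chain, and leave all others tied. A learner with finitely many rules must eventually build one that observes $z_i$ and never observes an earlier pair. Once this has happened with high probability, lower the mean at $z_i$ by an amount too small to have been noticed. Repeating the construction forces a different rule for every link, on one stationary instance (Appendix C). □

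**Corollary 1 (Exact threshold).** *In standard form, the infimum of $\sup_P\mathbb E_PQ_\infty$ over learners with $\bar R(T)=\widetilde O(\sqrt T)$ equals $h$. The same holds for learners with $\bar R(T)=o(T^{2/3})$.*

For an arbitrary action family, a finite class can be treated as an $N$-armed bandit. Thus the equivalence between finite classes and finite-build $\widetilde O(\sqrt T)$ regret holds for every $\mathcal B$.

**Proposition 1 (Below the threshold).** *For every $\mathcal B$ and finite $\Pi$, some learner has $\mathbb EQ_\infty\le3+2\log N$ on every instance and $\bar R(T)\le C(\kappa\log(2NT))^{1/3}T^{2/3}$.*

The best regret exponent is therefore exactly $2/3$ for every budget in $[3+2\log N,\,h)$. For thresholds, increasing the budget from $O(\log N)$ to $N-1$ does not improve it.

**Known horizons.** A learner that knows $T$ can concentrate its exploration early. The chain length still determines when its build count stops growing.

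**Theorem 3 (Known horizon).** (i) *In standard form, for finite $\Pi$ and $T\ge16$, some learner always has $Q_T\le\min\{2h,\lceil\log_2\log_2T\rceil+1\}$ and satisfies*

$$\bar R(T)\le C\sqrt{\kappa T\log(2NT)}\,\log\log T.$$

(ii) *For every $\mathcal B$, every $\Pi$, and $T\ge T_0(r)$, a learner with $\bar R(T)\le\sqrt T\exp((\log T)^{1/3})$ has, on some instance,*

$$\mathbb EQ_T\ge\tfrac18\min\{h,\lfloor\tfrac14\log_2\log T\rfloor\}.$$

For large $T$, these counts match up to constants whenever $d\log N$ is polylogarithmic in $T$.

*Proof sketch of Theorem 3.* The upper bound uses either one pass of CDR or elimination on a doubly logarithmic grid. For the lower bound, divide time into windows and assign one link to each. By the end of its window, the learner must have a cheap rule that observes the link often. If it usually has such a rule before the window, a small penalty makes that rule too costly for later windows. Otherwise it builds one inside the window with constant probability. A rule is built once and becomes too costly at most once (Appendix D). □

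## 6 Relation to prior work

The criterion of a finite expected total with free replay comes from Anonymous (2026), as does the strategy of storing a structure and testing it on fresh samples. That paper counts independence queries to a hidden matroid. We count rules for a known policy class. With one context and all bases of a loopless matroid, $h=d-r+1$, which is the length of ECR-KL's cover cycle. Kim et al. (2025) obtain doubly logarithmic oracle counts for noncontextual semi-bandits.

Policy elimination with smoothed low-variance designs is due to Dudík et al. (2011), and was developed by Agarwal et al. (2014) and Krishnamurthy et al. (2016). Lemma 1 adapts these ideas using the optimality condition of Kiefer & Wolfowitz (1960) and a standard multiplicative-weights argument. Proposition 1 combines separate exploration (Langford & Zhang, 2007) with the standard random-order argument.

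The grid in Theorem 3(i) comes from switching and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Their lower bounds do not imply ours, since a $d$-armed bandit needs only $d$ rules. Huang et al. (2022) study deployment counts in reinforcement learning at a fixed target accuracy.

The eluder dimension originates with Russo & Van Roy (2013). Its policy version has been used for instance-dependent regret (Foster et al., 2021) and studied combinatorially (Li et al., 2022; Hanneke, 2024). Lemma A.1 is an analogue of Hanneke's comparison with class size. In realizable supervised learning, Malliaris & Moran (2022) characterize bounded mind changes by the Littlestone dimension. The obstruction here arises from exploration and applies to every infinite class.

## 7 Limitations and conclusion

We bound the number of deployed rules, not the computation needed to select them. CDR enumerates the class and may play rules outside its convex hull. Our results do not address the independence-query gap in Anonymous (2026). For matroids outside standard form, Appendix E gives an upper bound through a larger chain parameter, which we have not shown to be tight. The constant in the $T^{2/3}$ lower bound may depend on the learner.

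For standard-form actions, the chain length is the exact build threshold for $\widetilde O(\sqrt T)$ regret. Any fixed relative surplus gives the optimal rate, and any deficit forces $\Omega(T^{2/3})$.

## A Chains and rules

**Lemma A.1 (Chains).** (i) *The supports of a decreasing sequence of nonempty subclasses take at most $h$ values. They take at most $h-1$ values if every subclass has two or more members.* (ii) *For finite $\Pi$, $1+\log_{r+1}N\le h\le N$.* (iii) *An infinite class has an infinite chain.*

*Proof.* (i) At each strict decrease of the support, choose a lost pair and a policy that uses it from the preceding subclass. Finish with any policy of the last subclass and any pair it uses. The result is a chain.

All actions have size $r$, so one policy cannot cover the support of two distinct policies. If the last subclass has two members, appending a singleton therefore gives one more strict decrease.

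(ii) The policies in a chain are distinct, so $h\le N$. If $|V|\ge2$, there is a context at which $V$ uses at least $r+1$ arms. Their frequencies in $V$ sum to $r$, so one lies in $(0,r/(r+1)]$. Discarding the policies that use this pair shrinks the support and retains at least $|V|/(r+1)$ policies. Iterate and apply (i).

(iii) Given an infinite $V$, choose a context $x$ at which its members disagree. Some action $A$ is chosen there by infinitely many members. Take $\pi\in V$ with $\pi(x)\ne A$ and an arm $a\in\pi(x)\setminus A$. Append $(\pi,(x,a))$ to the chain, and continue with the members that choose $A$. □

*Proof of Lemma 1.* **Centers.** Write $u=u(V)$. The uniform mixture of $V$ is positive on $U_x$, so $u$ is positive there as well. For $\pi\in V$, first-order optimality in the direction of $\pi(x)$ gives

$$\sum_{a\in U_x}\frac{\mathbf 1\{a\in\pi(x)\}-u(x,a)}{u(x,a)}\le0.$$

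Hence $r\,v_u(\pi,x)\le|U_x|\le d$.

**Designs.** Let $x_1,\dots,x_n$ be the contexts, let $w_1$ be uniform on $V$, and put $B=\kappa/\epsilon$. Define

$$y_t=(1-\epsilon)\sum_{\pi\in V}w_t(\pi)\pi+\epsilon u,\qquad g_t(\pi)=v_{y_t}(\pi,x_t),\qquad w_{t+1}(\pi)\propto w_t(\pi)\Big(1+\frac{g_t(\pi)}B\Big).$$

The rules $y_t$ are not played. The design is $p=n^{-1}\sum_ty_t$, which has the required form.

Since $y_t\ge\epsilon u$, we have $0\le g_t\le B$. Exchanging the sums over policies and arms gives

$$\sum_\pi w_t(\pi)g_t(\pi)\le\frac d{r(1-\epsilon)}\le2\kappa.$$

As $w_{n+1}(\pi)\le1$, it follows that $\prod_t(1+g_t(\pi)/B)\le N(1+2\kappa/B)^n$. Using $\log(1+z)\ge z/2$ on $[0,1]$, we obtain

$$\sum_tg_t(\pi)\le2B\log N+4\kappa n.$$

Conditional on the earlier contexts, $g_t(\pi)$ has mean $v_{y_t}(\pi)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_t\frac{v_{y_t}(\pi)/2-g_t(\pi)}B\Big)\le1.$$

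By Markov's inequality and a union bound, with probability at least $1-Ne^{-\ell}$ every $\pi\in V$ satisfies

$$\sum_tv_{y_t}(\pi)\le2\sum_tg_t(\pi)+2B\ell\le8\kappa n+6B\ell\le9\kappa n.$$

Convexity of $p\mapsto v_p(\pi)$ finishes the proof. □

*Proof of Lemma 2.* **A greedy cover.** Start with an empty list and process $i=n,n-1,\dots,0$. At stage $i$, repeatedly append a member of $V_i$ that uses an uncovered pair, until $U(V_i)$ is covered. Make all choices by a fixed order. Let $s_i$ count the policies appended at stage $i$, and let $S_i$ be the list after that stage.

Read backward, the list is a chain. Hence $\sum_is_i\le h$. Put $W_j=\sum_{i=j}^ns_i\epsilon_i$. Then

$$\sum_{j=0}^n\frac{W_j}{\epsilon_j}=\sum_{i=0}^ns_i\sum_{j\le i}2^{j-i}\le2h.\tag{3}$$

Some $j\in\mathcal J$ therefore has $W_j\le(2h/k)\epsilon_j=\lambda\epsilon_j$. Take the smallest such $j$.

**Feasibility.** Since $|V_j|\ge2$, we have $|S_j|\ge2$. Define

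$$p^+=\frac{\sum_{\pi\in S_j}\pi-u(V_j)}{|S_j|-1}.$$

At each context this is an affine combination of points of $\mathcal P$. On $U(V_j)$, the sum of policies is at least one and the center is at most one. Off $U(V_j)$, the center vanishes. Thus $p^+\ge0$, and (1) shows that $p^+$ is a rule.

**Value.** The gap is affine in the marginals, so

$$(|S_j|-1)\Delta(p^+)=\sum_{\pi\in S_j}\Delta(\pi)-\Delta(u(V_j))<W_j-\lambda\epsilon_j\le0.\qquad\square$$

## B Proof of Theorem 1

### B.1 Experiments

Probabilities in this subsection are conditional on the history at the start of an experiment. To define failure for an experiment that stops early or is interrupted, extend it with independent virtual samples.

A design construction fails if the conclusion of Lemma 1(ii) is false.

A test of $u=u(V_j)$ fails if

$$\max_{n\le m_j}\Big|\sum_{t\le n}(Y_t-J(u))\Big|>\epsilon_jm_j.$$

Hoeffding's maximal inequality bounds this probability by $2e^{-2\ell}$.

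**Lemma B.1 (Tests).** *Suppose $|M_j-J^\star|\le\epsilon_j$, $\theta\ge2$, and the test does not fail. A high verdict implies $\Delta(u)>(\theta-2)\epsilon_j$. A low verdict implies $\Delta(u)\le(\theta+2)\epsilon_j$. The test's regret is at most $(\theta+2)\epsilon_jm_j+1$.*

*Proof.* After $n\le m_j$ rounds, the running sum is within $2\epsilon_jm_j$ of $n\Delta(u)$. Apply this at the stopping round, at round $m_j$, and at the round before the last one played, respectively. □

A batch for a set $V$ fails if, for some $\pi\in V$, one of the following statements is false:

$$|\widehat v(\pi)-v_p(\pi)|\le v_p(\pi)/2+\kappa,\qquad v_p(\pi)\le32\kappa\ \Longrightarrow\ |\widehat J(\pi)-J(\pi)|\le\epsilon/24.\tag{4}$$

**Lemma B.2 (Batches).** *If $\epsilon\le1$ and $p\ge\epsilon u(V)$, a batch of accuracy $\epsilon$ fails with probability at most $4Ne^{-\ell}$.*

*Proof.* Let $B=\kappa/\epsilon$, $v=v_p(\pi)$, and $n=n(\epsilon)$. Both $v_p(\pi,x)$ and the estimator (2) lie in $[0,B]$. For independent copies of such a variable with variance at most $\sigma^2$, Bernstein's inequality bounds the probability of a sample-mean error above $z$ by

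$$2\exp\big(-nz^2/(2\sigma^2+2Bz/3)\big).$$

For the first statement, take $\sigma^2=Bv$ and $z=v/2+\kappa$. Since $v\le2z$, the bound is at most $2e^{-n\epsilon/5}$.

The estimator (2) is unbiased. By Jensen's inequality, its square is at most $r^{-1}\sum_{a\in\pi(x)\cap A}p(x,a)^{-2}$, which has mean $v$. If $v\le32\kappa$, taking $z=\epsilon/24$ gives the bound $2\exp(-n\epsilon^2/(576\cdot65\,\kappa))$.

Each bound is at most $2e^{-\ell}$. Sum over $\pi\in V$. □

### B.2 Passes and records

*Proof of Lemma 3.* **Build count.** Within one lifetime, the recorded sets are fixed and nested. Centers depend only on supports, and the policy in Step 1 is the center of its singleton. Lemma A.1 therefore allows at most $h$ centers. Designs occur only at the first $k-1$ marked levels. There is at most one reflection. If it occurs, all recorded sets have at least two members, so there are at most $h-1$ centers. This proves (i).

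**Invariant.** Fix an optimal $\pi^\star\in\Pi$ and a pass without failures. We claim that every level it reaches satisfies

$$\pi^\star\in V_j,\qquad \max_{\pi\in V_j}\Delta(\pi)\le\epsilon_j,\qquad |M_j-J^\star|\le\epsilon_j.\tag{5}$$

This is clear for $j=0$. Suppose it holds at level $j$ and the pass reaches level $j+1$. Step 5 and (4) give $v_{q_j}(\pi)\le32\kappa$ on $V_j$. All value estimates are therefore accurate to $\epsilon_j/24$, and so is $M_{j+1}$. Consequently,

$$|M_{j+1}-\widehat J(\pi)-\Delta(\pi)|\le2\epsilon_j/24\qquad(\pi\in V_j).\tag{6}$$

Whether new or inherited, $V_{j+1}$ lies between $\widehat V(2)$ and $\widehat V(10)$. It thus contains $\pi^\star$, and its gaps are at most $12\epsilon_j/24=\epsilon_{j+1}$. This proves (5).

**Regret.** Every test threshold lies in $[\lambda+2,\lambda+10]$. By Lemma B.1, an accepted mark implies $\Delta(u(V_j))>\lambda\epsilon_j$. Lemma 2 and (5) then show that Steps 1 and 3 incur no positive regret.

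An accepted low verdict implies $\Delta(q_j)\le(\lambda+12)\epsilon_j$. A design has gap at most $2\epsilon_j$, by its form and (5). The test, context collection, and batch at level $j$ therefore cost at most $C\lambda\kappa\ell/\epsilon_j$ in total.

If the last level reached is $j\ge1$, the batch at level $j-1$ was completed within $\tau$ rounds. Hence $1/\epsilon_j\le C\sqrt{\tau/(\kappa\ell)}$, and summing the geometric series proves (ii). If only level zero is reached, regret is at most $\min\{\tau,C\kappa\ell\}\le C\sqrt{\kappa\ell\tau}$.

**Rejections.** Suppose no experiment fails during a lifetime. Then (5) holds in each of its passes, and we can rule out each kind of rejection.

- A recorded high verdict implies $\Delta(u(V_j))>(\lambda+4)\epsilon_j$, which excludes a low verdict at threshold $\lambda+2$. A recorded low verdict implies $\Delta(u(V_j))\le(\lambda+8)\epsilon_j$, which excludes a high verdict at threshold $\lambda+10$.
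- Lemma 1 gives $v_{q_j}\le9\kappa$ on $V_j$. By (4), $\widehat v\le14.5\kappa$, so Step 5 does not reject.
- By (6), the deficits $M_{j+1}-\widehat J(\pi)$ in two passes differ by at most $4\epsilon_j/24$. A set recorded as $\widehat V(6)$ therefore passes Step 6.

This proves (iii). □

*Proof of Theorem 1.* At most $2^s$ experiments begin in phase $s$. Each fails with conditional probability at most $4Ne^{-\ell_s}=\delta4^{-s}$. The total number $F$ of failures thus satisfies $\mathbb EF\le\delta$. Lifetimes are disjoint, so Lemma 3 gives

$$Q_\infty\le(1+F)(h+k-1).$$

This proves (i) and (ii).

A phase without failures contains at most two passes, since a pass that starts from an empty record and has no failures cannot reject. Its regret is at most $C\lambda\sqrt{\kappa\ell_s2^s}$. A failure occurs in phase $s$ with probability at most $\delta2^{-s}$, so such outcomes add at most $\delta$ to its expected regret. Summing over the phases begun by time $T$ proves (iii). □

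## C Proof of Theorem 2

### C.1 Forced exploration

Fix a chain $(\pi_i,z_i)_i$, where $z_i=(x^i,a^i)$. Its pairs are distinct. Fix a context law $\rho$ with $\rho_i:=\rho(x^i)>0$ for all $i$. Let $p[z_i]=\rho_i\,p(x^i,a^i)$ be the probability that one play of $p$ observes $z_i$.

All rewards below are conditionally independent Bernoulli variables, with mean $1/2$ unless stated otherwise. An *$i$-instance* has mean $1/2-\theta_j$ at $z_j$ for $j<i$, where $\theta_j\in[0,1/4]$. Since $\pi_i$ avoids these pairs,

$$\Delta(p)=\frac1r\sum_{j<i}\theta_j\,p[z_j]\ge0.\tag{7}$$

**Lemma C.1 (Observations at a tie).** *Let $G\ge\max\{\bar R(T),\sqrt T\}$ and $1\le t\le T$. Let $O$ count observations of $z_i$ in the first $t$ rounds. On every $i$-instance and for every real $n\ge1$,*

$$\mathbb P(O\le n)\le9\sqrt y,\qquad y=\frac{rG\sqrt n}{\rho_it}.$$

*Proof.* We may assume $y<1/81$. Since $G\ge\sqrt t$, this implies $n\le\rho_it/4$. Let $Z$ count occurrences of $x^i$ in the first $t$ rounds, and put

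$$E=\{O\le n,\ Z\ge\rho_it/2\}.$$

Obtain $P'$ by raising the mean at $z_i$ by $\beta=1/(4\sqrt n)$. Comparison with $\pi_i$ shows that every rule has gap at least $\beta(\rho_i-p[z_i])/r\ge0$ under $P'$. Hence

$$G\ge R_{P'}(t)\ge\frac\beta r\,\mathbb E'(Z-O)\ge\frac{\beta\rho_it}{4r}\,\mathbb P'(E).$$

This gives $\mathbb P'(E)\le16y$.

Let $\Lambda=d\mathbb P/d\mathbb P'$ be the likelihood ratio of the history through round $t$. Only observations of $z_i$ contribute factors, and each factor has conditional second moment $b=(1-4\beta^2)^{-1}$ under $P'$. Therefore $\mathbb E'[\Lambda^2b^{-O}]=1$, and

$$\mathbb E'[\Lambda^2\mathbf 1_E]\le b^n=(1-1/(4n))^{-n}\le4/3.$$

Cauchy–Schwarz gives $\mathbb P(E)\le\sqrt{(4/3)\,16y}\le5\sqrt y$. Finally, Chebyshev's inequality gives $\mathbb P(Z<\rho_it/2)\le4/(\rho_it)\le4y\le4\sqrt y$. □

Say that a rule has *type $i$* if $p[z_i]>0$ and $p[z_j]=0$ for all $j<i$. A rule has at most one type.

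**Lemma C.2 (A rule of each type).** *Under the hypothesis of Theorem 2, consider an $i$-instance with $\theta_j>0$ for all $j<i$. Almost surely, either $Q_\infty=\infty$ or a rule of type $i$ is played.*

*Proof.* For an integer $c\ge1$, call $p$ *$c$-bounded* if $p[z_i]\le c\Delta(p)$. By (7), a rule not of type $i$ is $c$-bounded for all large $c$. Let $F_c$ be the event that every rule ever played is $c$-bounded. It suffices to show that $\mathbb P(F_c)=0$ for every $c$.

Put $G=\max\{\bar R(T),\sqrt T\}$. The expected number of observations of $z_i$ made with $c$-bounded rules by time $T$ is at most $cG$. For $L\ge1$, Markov's inequality and Lemma C.1, with $t=T$ and $n=LcG$, give

$$\mathbb P(F_c)\le\frac1L+9\Big(\frac{r\sqrt{Lc}\;G^{3/2}}{\rho_iT}\Big)^{1/2}.$$

By hypothesis, $G^{3/2}/T\to0$ along a subsequence. Take this limit, then let $L\to\infty$. □

### C.2 One stationary instance

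*Proof of Theorem 2.* Take a chain of length $h$, which is infinite when $\Pi$ is infinite (Lemma A.1). Fix $\zeta\in(0,1/4]$. Put $h_i=h$ in the finite case and $h_i=i$ in the infinite case.

We choose times $T_i$ and penalties $\theta_i$ recursively. Let $P_i$ be the $i$-instance with the penalties already chosen. By Lemma C.2, there is an integer $T_i\ge T_{i-1}$, with $T_0=1$, for which the event

$$E_i=\{Q_{T_i}\ge h_i\}\cup\{\text{a rule of type }i\text{ is played by time }T_i\}$$

has probability at least $1-\zeta2^{-i}$ under $P_i$. If $i<h$, set $\theta_i=\zeta2^{-i}/T_i$.

Let $P$ carry all the penalties. Coupling the rewards shows that the first $T_i$ rounds under $P$ and $P_i$ have total variation distance at most

$$T_i\sum_{j\ge i}\theta_j\le2\zeta2^{-i}.$$

Hence $\mathbb P_P(E_i^c)\le3\zeta2^{-i}$.

If $h$ is finite, all the events $E_i$ hold with probability at least $1-3\zeta$. Distinct types require distinct rules, so $Q_\infty\ge h$ on their intersection. Take $\zeta\le\gamma/3$.

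If $h$ is infinite, the Borel–Cantelli lemma shows that almost surely all but finitely many $E_i$ hold. A run with $Q_\infty<\infty$ would then contain rules of infinitely many types, which is impossible. □

## D Proof of Theorem 3

### D.1 Upper bound

Put $\ell=\log(4NT^2)$. In either construction below, some experiment fails with probability at most $1/T$. This adds at most one to expected regret.

For the bound $2h$, run one pass of CDR with $k=h$. If it rejects, keep playing the last rule. Lemma 3 gives both guarantees.

For the other bound, put $\sigma=\kappa\ell/T$. If $\sigma>1/16$, any single rule suffices. Otherwise set

$$\xi_j=\sigma^{(1-2^{-j})/2},\qquad D=\lceil\log_2\log_2T\rceil.$$

Start with $V_0=\Pi$ and $q_0=u(\Pi)$. For each $j<D$:

1. Run a batch with rule $q_j$ and accuracy $\xi_{j+1}$.
2. Keep in $V_{j+1}$ the members of $V_j$ whose estimates are within $\xi_{j+1}/12$ of the largest.
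3. Collect fresh contexts with $q_j$, and construct a design $q_{j+1}$ for $(V_{j+1},\xi_{j+1})$.

Then play $q_D$ until time $T$. This uses at most $D+1$ rules.

Lemmas 1 and B.2 apply because $\xi_{j+1}\le\min\{\xi_j,1/2\}$. Without failures, $\pi^\star$ survives and $\Delta(q_j)\le2\xi_j$. Stage $j$ costs at most

$$C\xi_j\kappa\ell/\xi_{j+1}^2=C\sqrt{\kappa\ell T}.$$

Since $\sigma\ge1/T$, we have $\xi_D\le2\sqrt\sigma$. The final stage therefore has the same order of cost. Choose whichever of the two constructions has the smaller count. □

### D.2 Lower bound

Let $G=\max\{\bar R(T),\sqrt T\}$. Take a chain of length $m\le h$, and let $\rho$ be uniform on its contexts, so that $\rho_i\ge1/m$. With $C_0=50000$, define

$$S=(C_0rmG)^2,\qquad \alpha_i=4^{-i},\qquad n_i=S^{1-\alpha_i},\qquad t_i=\lfloor S^{1-\alpha_i/2}\rfloor.$$

We prove that

$$S^{1-\alpha_m/2}\le T\quad\Longrightarrow\quad\sup_P\mathbb E_PQ_T\ge m/8.\tag{8}$$

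**Probes.** We choose $\theta_1,\dots,\theta_m\ge0$ in order. Let $P_i$ carry the penalties $\theta_j$ for $j<i$, and put

$$c_i(p)=\frac1r\sum_{j<i}\theta_j\,p[z_j].$$

For $i\le m$, this is the gap under $P_i$. Call $p$ *alive at $i$* if $c_i(p)\le G/n_i$. The left side is nondecreasing in $i$ and the right side is decreasing. Each rule thus ceases to be alive at most once. An *$i$-probe* is a rule that is alive at $i$ and has $p[z_i]\ge S^{-\alpha_i/2}$.

Under $P_i$, rules not alive at $i$ are played at most $n_i$ times in expectation. The remaining nonprobes yield at most $t_iS^{-\alpha_i/2}\le n_i$ expected observations of $z_i$ by time $t_i$. Also $t_i\ge\sqrt{Sn_i}/2$. Markov's inequality and Lemma C.1 with $n=16n_i$ give

$$\mathbb P_{P_i}(\text{no }i\text{-probe is played by }t_i)\le\frac18+9\sqrt{8/C_0}\le\frac14.$$

**Choice of penalty.** There are two cases.

*Case 1: an $i$-probe is played by time $t_{i-1}$ with probability at least $3/8$.* Call this event $E_i$, and set $\theta_i=1/(32\sqrt{mt_{i-1}})$. Since $\alpha_{i-1}/4=\alpha_i$, every $i$-probe satisfies

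$$c_{i+1}(p)\ge\frac{S^{-1/2+\alpha_i/2}}{32r\sqrt m}>\frac{S^{-1/2+\alpha_i/4}}{C_0rm}=\frac G{n_{i+1}}.$$

On $E_i$, some played rule is therefore alive at $i$ but not at $i+1$.

*Case 2: otherwise.* With probability at least $3/8$, the first $i$-probe appears in $(t_{i-1},t_i]$. Call this event $E_i$, and set $\theta_i=0$. On $E_i$, a build occurs in that window.

**The final instance.** The event $E_i$ is determined by the first $t$ rounds, where $t=t_{i-1}$ in Case 1 and $t=t_i$ in Case 2. In both cases, every penalty added between $P_i$ and $P_{m+1}$ has $t\theta_j^2\le1/(1024m)$.

The Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2-\theta)\le4\theta^2$ for $\theta\le1/4$. The divergence between the two histories is thus at most $1/256$. Pinsker's inequality gives $\mathbb P_{P_{m+1}}(E_i)\ge1/4$.

Each played rule accounts for at most one event from each case. Hence $2Q_T\ge\sum_i\mathbf 1_{E_i}$, which proves (8).

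Finally, take $m=\min\{h,\lfloor\frac14\log_2\log T\rfloor\}$. Then $\alpha_m\ge(\log T)^{-1/2}$ and $\log T\le\log S\le\log T+O_r((\log T)^{1/3})$. Consequently,

$$(1-\alpha_m/2)\log S\le\log T-\tfrac12\sqrt{\log T}+O_r((\log T)^{1/3})\le\log T$$

for $T\ge T_0(r)$. Apply (8). □

## E Algorithm variants

*Proof of Proposition 1.* Fix a uniformly random order of $\Pi$, and start with $V=\Pi$. Use the phases of CDR with $\delta=1/2$. Phase $s$ begins with a batch for all of $\Pi$, using the rule $u(\Pi)$ and accuracy

$$\xi_s=\min\{1,(\kappa\ell_s2^{-s})^{1/3}\}.$$

If the batch finishes within the phase, let $H_s$ contain the policies whose estimates are within $\xi_s/12$ of the largest. Replace $V$ by $V\cap H_s$, or *reset* it to $H_s$ if the intersection is empty. Play the first member of $V$ for the rest of the phase.

A batch without failure has $\pi^\star\in H_s$, and all gaps in $H_s$ are at most $\xi_s$. Phase $s$ therefore has expected regret at most $C(\kappa\ell_s)^{1/3}2^{2s/3}$. Summing over phases gives the regret bound.

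The sets $V$ are independent of the random order. Between resets, their sizes $N_1\ge N_2\ge\cdots$ do not increase. The expected number of distinct first members in such a stretch is

$$1+\sum_i(1-N_{i+1}/N_i)\le1+\log N.$$

Each reset requires a failed batch at or after the previous reset, or since the start if there was none. A batch is charged at most twice, so the expected number of resets is at most $2\delta=1$. Including $u(\Pi)$ gives $\mathbb EQ_\infty\le3+2\log N$. □

**General matroids.** Let $\mathcal B$ be the bases of a matroid with rank function $\operatorname{rk}$. Its *slacks* are the affine functions $y\mapsto y_a$ and $y\mapsto\operatorname{rk}(F)-\sum_{a\in F}y_a$ for $F\subseteq[d]$. The polytope $\mathcal P$ consists of the points with coordinate sum $r$ and nonnegative slacks (Edmonds, 1971).

Say that $\pi$ uses $(x,f)$ if the slack $f$ is positive at $\pi(x)$. Let $\bar h\ge h$ be the chain length for these pairs.

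**Proposition 2 (Matroid actions).** *For every matroid and finite $\Pi$, some learner has $\mathbb EQ_\infty\le C\bar h\log(2r)$ on every instance and $\bar R(T)\le C\sqrt{\kappa T\log(2NT)}$.*

*Proof.* Define supports through the slack pairs. At each context, define the center by maximizing the same logarithmic objective over the smallest face of $\mathcal P$ containing the actions of $V$. This center depends only on the new support, and Lemma 1 is unchanged. Run CDR with

$$\delta=1/2,\qquad\lambda=1,\qquad k=\lfloor\bar h(\log_2r+3)\rfloor+1.$$

Only the reflection needs modification. The greedy cover now has $\sum_is_i\le\bar h$. In place of (3), the number of levels with $rW_j>\epsilon_j$ is at most

$$\sum_is_i\sum_{j\le i}\min\{1,r2^{j-i}\}\le\bar h(\log_2r+3)<k.$$

Choose a marked level with $rW_j\le\epsilon_j$, and set

$$p^+=\frac{r\sum_{\pi\in S_j}\pi-u(V_j)}{r|S_j|-1}.$$

Slacks are integers at bases and lie in $[0,r]$ on $\mathcal P$. Any slack positive at the center is positive for some member of $S_j$. All slacks of $p^+$ are therefore nonnegative, so $p^+$ is a rule. In a pass without failures its gap is negative, because $rW_j\le\epsilon_j<\Delta(u(V_j))$.

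Appendix B now applies with $\bar h$ in place of $h$ and with these values of $\lambda$ and $k$. □
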